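\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsfonts}
\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\large\bf DIMENSION-FREE COMPARISON OF WEAK GAUSSIAN AND
DETERMINISTIC SIGNALS IN MINIMAX DETECTION}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\begin{quotation} \normalsize
A centered Gaussian signal, whose covariance matrix $S$ lies in an
arbitrary set, is to be detected in standard white Gaussian noise.
If $S\le\eps I$ on that set and $\eps$ is small, then the minimax
error probabilities equal those for the deterministic signals
$S/\sqrt2$, up to factors $1+O(\sqrt\eps)$ in both probabilities
and in the signal energy. The estimate is uniform in the dimension,
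the set and the false alarm level. A second theorem treats uniformly
bounded signals which need not be weak: all subsets of a set can be
replaced by single points without loss in the miss exponent if and
only if the set has subexponential packing numbers.
\end{quotation}}

\vskip 0.7cm

Let $\bxi$ be a standard Gaussian vector in $\mathbb{R}^{n}$, and
let $\cE$ be a nonempty set of nonnegative definite $n\times n$
matrices. From one observation $\by$ we test the hypotheses
\begin{equation}\label{stoch}
\mathcal H_0:\ \by=\bxi,\qquad
\mathcal H_1:\ \by=\mathbf s+\bxi,\quad
\mathbf s\sim\mathcal N(0,S),\quad S\in\cE,
\end{equation}
where $\mathbf s$ and $\bxi$ are independent. For a given $S$ the
likelihood ratio is
\begin{equation}\label{lr}
\ell_S(\by)=\det(I+S)^{-1/2}e^{(H(S)\by,\by)/2},\qquad
H(S)=I-(I+S)^{-1}.
\end{equation}
A test $\varphi:\mathbb{R}^n\to[0,1]$ has level $\alpha$ if
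$\E\varphi(\bxi)\le\alpha$. Its miss probability is
$\beta_S(\varphi)=\E[(1-\varphi(\bxi))\ell_S(\bxi)]$. For
$\alpha>0$ put
$$
\beta(\alpha,\cE)=\inf_{\E\varphi(\bxi)\le\alpha}\
\sup_{S\in\cE}\beta_S(\varphi).
$$
For one point $S\neq0$ the number $\beta(\alpha,S)$ is a value of
the distribution function of a Gaussian quadratic form. For a general
set it depends on the joint distribution of all the forms
$(H(S)\bxi,\bxi)$.

We compare \eqref{stoch} with a problem involving only linear forms.
Let $W$ be a standard Gaussian vector in the Euclidean space of
symmetric matrices with inner product $\tr AB$ and norm
$\|A\|=(\tr A^2)^{1/2}$. For $\gamma>0$ denote by
$\beta^*_\gamma(\alpha,\cE)$ the minimax miss probability for the
deterministic signals
\begin{equation}\label{det}
\mathcal H_0:\ Y=W,\qquad
\mathcal H_1:\ Y=\sqrt{\gamma/2}\,S+W,\quad S\in\cE.
\end{equation}
Our main aim is to prove, with $c$ close to $1$ and $\delta$ close
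to $0$, the inequalities
\begin{equation}\label{main}
c^{-1}\beta^*_{1+\delta}(c\alpha,\cE)\le\beta(\alpha,\cE)\le
c\,\beta^*_{1-\delta}(\alpha/c,\cE).
\end{equation}

For symmetric matrices $A\le B$ means that $B-A$ is nonnegative
definite. We often use that $0\le A\le A'$ and $0\le B\le B'$ imply
$\tr AB\le\tr A'B'$.

{\bf 1. Known results}.
Burnashev \cite{Bur17a}, continuing the work of Bakirov \cite{Bak95},
compared the distribution functions of two Gaussian quadratic forms.
His motivation was to learn when $\cE$ can be reduced to a smaller
set, or to one point, with no loss in detection. A comparison of two
forms controls a fixed quadratic test, whereas the minimax test for
a general set is not quadratic. Sufficient conditions for such
reductions are given in \cite{Bur17b,ZP11,Bur21}. For example, under
regularity assumptions a point $S_0\in\cE$ has the same miss exponent
as $\cE$ if $\E[\ell_S(\bxi)/\ell_{S_0}(\bxi)]\le e^{o(n)}$
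uniformly on $\cE$ \cite{Bur21}.

Problem \eqref{det} is much better understood. It depends only on
the inner products of the signals. Its reductions were studied in
\cite{Bur79}, and its detection radius for an arbitrary set of
directions is now known up to a constant factor \cite{APV26,ZW26}.

Known passages between the two kinds of problems need additional
structure. The normalized sample covariance matrix of $N$ independent
copies of $\by$ approaches a Gaussian matrix in total variation when
$N\gg n^3$, and that order is necessary \cite{BDER16}. The reductions
in \cite{BH25} concern sparse signals of rank one and $N$ of order at
least $n$. The equivalence with white noise in \cite{GNZ10} concerns
stationary sequences with smooth spectra. The universality of weak
channels in \cite{KXZ16} concerns independently observed entries and
the leading term of the mutual information.

Theorem 1 below proves \eqref{main} under the single assumption that
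$S\le\eps I$ on $\cE$, with $\eps$ small. One may take
$c=1+O(\sqrt\eps)$ and $\delta=O(\sqrt\eps)$, with absolute
constants. The set need not be convex or of small entropy, its
matrices need not commute, and $\tr S^2$ may be arbitrarily large.
The errors in \eqref{main} are relative, so exponentially small
probabilities are covered. Thus one vector $\by$ serves for detecting
a weak signal almost exactly as well as a noisy observation of its
whole covariance matrix.

We first prove a comparison inequality for families of quadratic and
linear forms (Proposition 1). Besides Theorem 1, it leads to a
necessary and sufficient condition under which all subsets of $\cE$
reduce to single points at the level of exponents (Theorem 2). There
the signals are only assumed to be uniformly bounded.

{\bf 2. The first result}. For matrices $S_1,\ldots,S_J$ and positive
probabilities $\pi_1,\ldots,\pi_J$ the Bayes likelihood ratios in
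\eqref{stoch} and \eqref{det}, taken under $\mathcal H_0$, are
$$
L=\sum_{i}\pi_i\ell_{S_i}(\bxi),\qquad
L^*_\gamma=\sum_{i}\pi_i
\exp\Big\{\sqrt{\gamma/2}\,\tr S_iW-\frac\gamma4\tr S_i^2\Big\}.
$$

P r o p o s i t i o n \,1. {\it Let $m\ge2$ be an integer, let
$\eps>0$ and $\delta=2(m+4)\eps<1$, and let $0\le S_i\le\eps I$ for
all $i$. Let $g\in C^3(0,\infty)$ be such that $w(z)=z^2g''(z)$
satisfies
\begin{equation}\label{w}
w(z)>0,\qquad |zw'(z)|\le m\,w(z),\qquad z>0.
\end{equation}
Then}
\begin{equation}\label{prop}
\E g(L^*_{1-\delta})\le\E g(L)\le\E g(L^*_{1+\delta}).
\end{equation}

The proof interpolates between the two problems, following the scheme
which Kahane \cite{Kah85} used for two Gaussian fields. The new step
is the lemma below. For a constant symmetric matrix $M$ one has
$\E|M\bxi|^2=\tr M^2$. The lemma shows that this identity survives,
with a small relative error, when $M$ is a posterior mean computed
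from the same vector $\bxi$.

L e m m a \ 1. {\it Let $m$, $\eps$ and $w$ be as in Proposition 1.
For numbers $q_i>0$ and matrices $0\le H_i\le\eps I$, $i=1,\ldots,J$,
put
$$
Z(\by)=\sum_i q_ie^{(H_i\by,\by)/2},\qquad
\mu_i(\by)=\frac{q_ie^{(H_i\by,\by)/2}}{Z(\by)},\qquad
M(\by)=\sum_i\mu_i(\by)H_i .
$$
Write $\E_wf=\E[w(Z(\bxi))f(\bxi)]$ and $T=\E_w\tr M^2$. Then}
\begin{equation}\label{lem}
[1-2(m+3)\eps]\,T\le\E_w|M\bxi|^2\le[1+2(m+4)\eps]\,T.
\end{equation}

P r o o f. We have $Z(0)\le Z(\by)\le Z(0)e^{\eps|\by|^2/2}$, so
$w(Z(\by))\le w(Z(0))e^{m\eps|\by|^2/2}$. Since $m\eps<1/2$, all the
integrals below converge and integration by parts is allowed.

1) We show that for any constant matrices $A_{ij}\ge0$
\begin{equation}\label{psd}
\E_w\sum_{i,j}\mu_i\mu_j(A_{ij}\bxi,\bxi)\le
\frac1{1-m\eps}\,\E_w\sum_{i,j}\mu_i\mu_j\tr A_{ij}.
\end{equation}
The function $Z$ is even and convex, and $w(z)z^{-m}$ does not
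increase by \eqref{w}. Hence $\omega=w(Z)Z^{-m}$ is bounded, and the
sets $\{\omega\ge s\}$ are convex and symmetric. Let
$\mathbf x\sim\mathcal N(0,V)$ with $V$ nonsingular. By Anderson's
inequality \cite{And55},
$\PP(\mathbf x+\mathbf h\in C)\le\PP(\mathbf x\in C)$ for every
symmetric convex set $C$. Therefore the function
$$
\mathbf h\mapsto\E\omega(\mathbf x+V\mathbf h)=
\E\big[\omega(\mathbf x)
e^{(\mathbf h,\mathbf x)-(V\mathbf h,\mathbf h)/2}\big]
$$
is maximal at zero. Its Hessian there is nonpositive, that is,
\begin{equation}\label{and}
\E[\omega(\mathbf x)\mathbf x\mathbf x^{T}]\le
V\,\E\omega(\mathbf x).
\end{equation}
Now
$$
w(Z)\mu_i\mu_j=\omega\,Z^{m-2}q_iq_je^{((H_i+H_j)\by,\by)/2}.
$$
Expanding $Z^{m-2}$, we get a positive linear combination of
functions $\omega(\by)e^{(G\by,\by)/2}$ with $0\le G\le m\eps I$.
The factor $e^{(G\by,\by)/2}$ turns the standard Gaussian density
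into a multiple of the density of $\mathcal N(0,V)$, where
$V=(I-G)^{-1}\le(1-m\eps)^{-1}I$. Applying \eqref{and} to each term
gives \eqref{psd}.

2) The bound \eqref{psd} cannot be applied to $|M\bxi|^2$ directly,
because $H_iH_j+H_jH_i$ need not be nonnegative definite. We
therefore consider all powers of the $H_i$ together. Put
$$
M_k=\sum_i\mu_iH_i^k,\qquad a_k=\E_w|M_k\bxi|^2,\qquad
b=\sup_{k\ge1}\eps^{2-2k}a_k .
$$
We have $0\le M_k\le\eps^{k-1}M\le\eps^kI$. Consequently
$b\le\eps^2\E_w|\bxi|^2<\infty$ and
\begin{equation}\label{traces}
\E_w\tr M_kM_l\le\eps^{k+l-2}T,\qquad k,l\ge1.
\end{equation}
Further, $\nabla\mu_i=\mu_i(H_i-M)\by$ and
$\nabla w(Z)=\chi w(Z)M\by$, where $\chi=Zw'(Z)/w(Z)$ and
$|\chi|\le m$. Apply the identity
$\E(\bxi,F(\bxi))=\E\operatorname{div}F(\bxi)$ to the field
$$
F(\by)=w(Z)M_k^2\by=\sum_{i,j}w(Z)\mu_i\mu_jH_i^kH_j^k\by .
$$
The logarithmic gradient of $w(Z)\mu_i\mu_j$ is
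$(H_i+H_j+(\chi-2)M)\by$, and we obtain
\begin{equation}\label{ibp}
a_k=\E_w\Big[\tr M_k^2+R_k+(M_{k+1}\bxi,M_k\bxi)
+(\chi-2)(M\bxi,M_k^2\bxi)\Big],
\end{equation}
where
$$
R_k=\sum_{i,j}\mu_i\mu_j(H_j\bxi,H_i^kH_j^k\bxi).
$$
By the Cauchy--Schwarz inequality, the last two terms in \eqref{ibp}
contribute in absolute value at most
\begin{equation}\label{two}
\sqrt{a_{k+1}a_k}+(m+2)\eps^k\sqrt{a_1a_k}\le(m+3)\eps^{2k-1}b.
\end{equation}
For $R_k$ we use the Cauchy--Schwarz inequality for the nonnegative
forms $(\,\cdot\,,H_i^k\,\cdot\,)$. Then we apply \eqref{psd} to the
matrices $H_jH_i^kH_j\ge0$ and $H_j^kH_i^kH_j^k\ge0$. With
\eqref{traces} this gives
\begin{equation}\label{R}
|\E_wR_k|\le
\frac{(\E_w\tr M_kM_2)^{1/2}(\E_w\tr M_kM_{2k})^{1/2}}{1-m\eps}
\le\frac{\eps^{2k-1}T}{1-m\eps}.
\end{equation}

3) Divide \eqref{ibp} by $\eps^{2k-2}$, use \eqref{traces},
\eqref{two} and \eqref{R}, and take the supremum over $k$:
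$$
b\le\Big(1+\frac{\eps}{1-m\eps}\Big)T+(m+3)\eps b.
$$
The coefficient of $T$ is at most $[1-(m+3)\eps]/[1-(m+4)\eps]$.
Since $b$ is finite and $(m+4)\eps<1/2$, it follows that
$$
a_1\le b\le\frac{T}{1-(m+4)\eps}\le[1+2(m+4)\eps]\,T\le2T.
$$
Finally, $R_1\ge0$. Hence \eqref{ibp} and \eqref{two} with $k=1$ give
$a_1\ge T-(m+3)\eps b\ge[1-2(m+3)\eps]\,T$. $\quad\blacktriangle$

P r o o f \ o f \ P r o p o s i t i o n \,1. Take $\bxi$ and $W$
independent. For $0\le t\le1$ and $0\le u\le1$ put
$$
L_{t,u}(\by,W)=\sum_i\pi_i\,\ell_{tS_i}(\by)
\exp\Big\{\sqrt u\,\tr S_iW-\frac u2\tr S_i^2\Big\},\qquad
\Psi(t,u)=\E g(L_{t,u}(\bxi,W)).
$$
Then $\Psi(1,0)=\E g(L)$ and $\Psi(0,\gamma/2)=\E g(L^*_\gamma)$.

By \eqref{w}, the functions $|g(z)|$, $|zg'(z)|$ and $z^2g''(z)$ are
at most $C(z^m+z^{-m})$. Also
$L_{t,u}^{\pm m}\le C\exp\{m\eps|\by|^2/2+C\|W\|\}$, with $C$
independent of $t$ and $u$. So $\Psi$ is continuous, and for $t,u>0$
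we may differentiate under the expectation and integrate by parts.

Let $H_i=H(tS_i)$. From \eqref{lr},
$$
2t\,\partial_t\ell_{tS_i}=
\big[(H_i\by,\by)-|H_i\by|^2-\tr H_i\big]\ell_{tS_i}
=(\by,\nabla\ell_{tS_i})-\Delta\ell_{tS_i}.
$$
The exponential factors in $L_{t,u}$ satisfy the same equation in the
variables $u$ and $W$. Let $\mu_i$ be the $i$-th summand of $L_{t,u}$
divided by $L_{t,u}$, and put $M=\sum\mu_iH_i$ and
$\bar S=\sum\mu_iS_i$. Gaussian integration by parts gives
\begin{equation}\label{der}
\begin{gathered}
2t\,\partial_t\Psi=\E\big[g''(L_{t,u})|\nabla_{\by}L_{t,u}|^2\big]
=\E\big[w(L_{t,u})|M\bxi|^2\big],\\
2u\,\partial_u\Psi=\E\big[g''(L_{t,u})\|\nabla_WL_{t,u}\|^2\big]
=u\,\E\big[w(L_{t,u})\tr\bar S^2\big].
\end{gathered}
\end{equation}
Since $tS_i/(1+\eps)\le H_i\le tS_i$, we have
$$
(1-2\eps)\,t^2\tr\bar S^2\le\tr M^2\le t^2\tr\bar S^2 .
$$
For fixed $W$ the function $L_{t,u}$ has the form of $Z$ in Lemma 1.
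Apply \eqref{lem} and average over $W$. As
$[1-2(m+3)\eps](1-2\eps)\ge1-\delta$, formulas \eqref{der} yield
$$
(1-\delta)\,t\,\partial_u\Psi\le\partial_t\Psi\le
(1+\delta)\,t\,\partial_u\Psi .
$$
The derivative of $\Psi(t,\gamma(1-t^2)/2)$ in $t$ equals
$\partial_t\Psi-\gamma t\,\partial_u\Psi$. It is nonnegative for
$\gamma=1-\delta$ and nonpositive for $\gamma=1+\delta$. Comparing
$t=0$ with $t=1$, we get \eqref{prop}. $\quad\blacktriangle$

{\it Remark} 1. The functions $z\ln z$, $-\ln z$ and $-z^r$,
$0<r<1$, satisfy \eqref{w} with $m=2$. So for $\eps<1/12$ both
Kullback--Leibler divergences, and the R\'enyi divergences of orders
$0<r<1$, lie between their values in problem \eqref{det} with
$\gamma=1\pm12\eps$.

{\bf 3. Error probabilities}. For every $\alpha>0$
\begin{equation}\label{dual}
\beta(\alpha,\cE)=\sup_{\pi}\,\sup_{\nu>0}
\big[\E\min(\nu,L)-\nu\alpha\big],
\end{equation}
where $\pi$ runs over the finitely supported distributions on $\cE$.
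Indeed, the tests form a convex weak$^*$ compact subset of
$L^\infty$. The function $\E[(1-\varphi)L]+\nu(\E\varphi-\alpha)$ is
affine and continuous in $\varphi$, and affine in $(\pi,\nu)$. By the
minimax theorem \cite{Fan53}, the minimum over $\varphi$ and the
supremum over $(\pi,\nu)$ may be interchanged. The two orders give
the two sides of \eqref{dual}. The same formula with $L^*_\gamma$
holds for $\beta^*_\gamma$.

T h e o r e m \,1. {\it Let $p\ge1$ be an integer, let $\eps>0$, and
suppose that
$$
\delta=2(p+5)\eps<1,\qquad c=2^{1/p}.
$$
If $0\le S\le\eps I$ for all $S\in\cE$, then for every $\alpha>0$
$$
c^{-1}\beta^*_{1+\delta}(c\alpha,\cE)\le\beta(\alpha,\cE)\le
c\,\beta^*_{1-\delta}(\alpha/c,\cE).
$$
In particular, as $\eps\to0$ the choice $p=\lceil\eps^{-1/2}\rceil$
gives $c=1+O(\sqrt\eps)$ and $\delta=O(\sqrt\eps)$, uniformly in $n$,
$\cE$ and $\alpha$.}

P r o o f. Fix $\nu>0$ and put $\psi(z)=(\nu^{-p}+z^{-p})^{-1/p}$.
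Then
\begin{equation}\label{psi}
\psi(z)\le\min(\nu,z)\le c\,\psi(z).
\end{equation}
With $x=(z/\nu)^p$ we have $\psi'(z)=(1+x)^{-1-1/p}$. Hence for
$g=-\psi$
$$
w(z)=\frac{(p+1)zx}{(1+x)^{2+1/p}},\qquad
\frac{zw'(z)}{w(z)}=p+1-\frac{(2p+1)x}{1+x}\in(-p,p+1).
$$
So Proposition 1 applies with $m=p+1$ and gives
\begin{equation}\label{psi2}
\E\psi(L^*_{1+\delta})\le\E\psi(L)\le\E\psi(L^*_{1-\delta}).
\end{equation}
From \eqref{psi} and \eqref{psi2},
\begin{equation}\label{bayes}
c^{-1}\E\min(\nu,L^*_{1+\delta})\le\E\min(\nu,L)\le
c\,\E\min(\nu,L^*_{1-\delta}).
\end{equation}
It remains to subtract $\nu\alpha$, take the supremum over $\pi$ and
$\nu$, and use \eqref{dual}. $\quad\blacktriangle$

{\it Remark} 2. Inequality \eqref{bayes} compares the Bayes risks for
each finitely supported prior and each ratio of costs. So the
comparison is not restricted to least favorable priors.

We can now compare two arbitrary sets of weak signals through their
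pairwise overlaps.

C o r o l l a r y \,1. {\it Let $\cE=\{S_\theta\}$ and
$\cE'=\{S'_\theta\}$ be two families with the same index set,
possibly in different dimensions, both satisfying the assumptions of
Theorem 1. If
$$
(1-\delta)\tr S_\theta S_\tau\ge(1+\delta)\tr S'_\theta S'_\tau
\quad\mbox{for all }\theta,\tau,
$$
then $\beta(c\alpha,\cE)\le c\,\beta(\alpha,\cE')$ for every
$\alpha>0$.}

P r o o f. Kahane's inequality \cite{Kah85} states that for a
centered Gaussian vector $(G_i)$ and a convex function $g$ of
polynomial growth, $\E g(\sum\pi_ie^{G_i-\E G_i^2/2})$ does not
decrease when the covariance matrix is increased entrywise. Take the
same prior for both families and mark the quantities for $\cE'$ by
primes. Then $\E\psi(L^*_{1-\delta})\le\E\psi(L'^{*}_{1+\delta})$. By
\eqref{psi} and \eqref{psi2} this gives
$\E\min(\nu,L)\le c\,\E\min(\nu,L')$. Now apply \eqref{dual}.
$\quad\blacktriangle$

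C o r o l l a r y \,2. {\it Let $\beta^{(N)}(\alpha,\cE)$ be the
minimax miss probability for $N$ independent observations
\eqref{stoch} with the same $S$. Under the assumptions of Theorem 1,
for all $N\ge1$ and $\alpha>0$}
$$
c^{-1}\beta^*_{N(1+\delta)}(c\alpha,\cE)\le\beta^{(N)}(\alpha,\cE)
\le c\,\beta^*_{N(1-\delta)}(\alpha/c,\cE).
$$

P r o o f. Apply Theorem 1 to the matrices
$I_N\otimes S\le\eps I$. Their inner products are $N\tr SS'$. By
\eqref{dual}, problem \eqref{det} depends only on the inner products
multiplied by $\gamma$. $\quad\blacktriangle$

So for weak signals $tS$ the intensity $t$ and the sample size $N$
matter, within the stated accuracy, only through $Nt^2$. This square
root law, familiar for the energy detector, holds uniformly over all
uncertainty sets.

{\bf 4. Replacement by a single point}. In this section the signals
need not be weak. Denote by $K(\cE,r)$ the largest number of elements
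of $\cE$ with pairwise distances $\|S-S'\|\ge r$. Introduce the
divergence
$$
D(S)=-\E\ln\ell_S(\bxi)=\tfrac12\big[\ln\det(I+S)-\tr H(S)\big],
\qquad 0\le D(S)\le\tfrac14\tr S^2 .
$$

T h e o r e m \,2. {\it Fix $0<\alpha<1$ and $B>0$, and let
$v_n\to\infty$. Let $\cE_n$ be nonempty sets of $n\times n$ matrices
such that $0\le S\le BI$ and $\tr S^2\le Bv_n$ on $\cE_n$. The
following conditions are equivalent.}

1) {\it $\ln K(\cE_n,\eta\sqrt{v_n})=o(v_n)$ for every $\eta>0$.}

2) {\it There are tests $\varphi_n$ of level $\alpha$ such that
$\ln\beta_S(\varphi_n)\le\ln\beta(\alpha,S)+o(v_n)$ uniformly in
$S\in\cE_n$.}

3) {\it For every sequence of nonempty subsets
$\cF_n\subseteq\cE_n$
\begin{equation}\label{red}
\ln\beta(\alpha,\cF_n)=\sup_{S\in\cF_n}\ln\beta(\alpha,S)+o(v_n).
\end{equation}

If, in addition, $D(S)$ varies by $o(v_n)$ on $\cE_n$, then they are
also equivalent to \eqref{red} for the one sequence $\cF_n=\cE_n$.}

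For the usual normalization $v_n=n$ the bound on $\tr S^2$ follows
from the bound on $S$, after enlarging $B$.

P r o o f. Write $v=v_n$ and $X_A=[(A\bxi,\bxi)-\tr A]/2$, so that
$\ln\ell_S(\bxi)=X_{H(S)}-D(S)$. We begin with three estimates.

First, $H(S)-H(S')=(I+S)^{-1}(S-S')(I+S')^{-1}$. Hence
\begin{equation}\label{lip}
(1+B)^{-2}\|S-S'\|\le\|H(S)-H(S')\|\le\|S-S'\|
\end{equation}
on $\cE_n$, and the second inequality holds for all $S,S'\ge0$.

Next, if the eigenvalues of a symmetric matrix $A$ do not exceed
$B/(1+B)$ in absolute value, then
\begin{equation}\label{mgf}
\ln\E e^{X_A}=\sum_{j\ge2}\frac{\tr A^j}{2j}\le\frac{1+B}4\tr A^2.
\end{equation}
This applies to $H(S)$ and to $H(S)-H(S')$ for $S,S'\in\cE_n$.

Finally, if $\PP(L\ge\nu)\ge(1+\alpha)/2$, then every test of level
$\alpha$ satisfies
\begin{equation}\label{low}
\E[(1-\varphi)L]\ge\nu(1-\alpha)/2 .
\end{equation}
If $\PP(L>\nu)\le\alpha$, then the indicator of $\{L>\nu\}$ has level
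$\alpha$ and $\E[(1-\varphi)L]\le\nu$. The variance of $X_{H(S)}$ is
at most $Bv/2$, so Chebyshev's inequality gives, uniformly on $\cE_n$,
\begin{equation}\label{stein}
\ln\beta(\alpha,S)=-D(S)+O(\sqrt v).
\end{equation}

{\it Condition} 1) {\it implies} 2). Minimizing over tests of level
$\alpha$ and using the minimax theorem as in \eqref{dual}, we have
$$
\Lambda_n:=\min_\varphi\sup_{S\in\cE_n}e^{D(S)}\beta_S(\varphi)
=\sup_\pi\min_\varphi\E[(1-\varphi)U_\pi],\qquad
U_\pi=\sum_i\pi_ie^{X_{H(S_i)}}.
$$
Fix $\eta>0$ and take an $\eta\sqrt v$-separated set
$\mathcal C\subseteq\cE_n$ of the largest size. Each $S_i$ is within
$\eta\sqrt v$ of some $S_i'\in\mathcal C$. Therefore
$$
U_\pi\le V_\pi\exp\Big\{\max_{S\in\mathcal C}X_{H(S)}\Big\},\qquad
V_\pi=\sum_i\pi_ie^{X_{H(S_i)-H(S_i')}}.
$$
By \eqref{mgf}, $\E V_\pi\le e^{(1+B)\eta^2v/4}$, and for $0<s\le1$
$$
\PP\Big(\max_{S\in\mathcal C}X_{H(S)}>\eta v\Big)\le
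|\mathcal C|\exp\big\{-s\eta v+s^2B(1+B)v/4\big\}.
$$
For a small fixed $s$ this tends to zero by condition 1). By Markov's
inequality, for all large $n$ and all $\pi$ we then have
$\PP(U_\pi>\nu)\le\alpha$, where
$$
\nu=(2/\alpha)\exp\{\eta v+(1+B)\eta^2v/4\}.
$$
Taking for $\varphi$ the indicator of $\{U_\pi>\nu\}$, we get
$\Lambda_n\le\nu$. As $\eta$ is arbitrary, $\ln\Lambda_n\le o(v)$.
Together with \eqref{stein} this is condition 2).

Condition 2) implies 3), since the test $\varphi_n$ may be used for
$\cF_n$, and $\beta(\alpha,\cF_n)\ge\beta(\alpha,S)$ for
$S\in\cF_n$.

{\it Condition} 3) {\it implies} 1). Suppose that 1) fails. By
\eqref{lip}, there are $\eta,a_0>0$ such that for infinitely many $n$
the set $\cE_n$ contains at least $e^{2a_0v}$ points $S_i$ whose
matrices $H_i=H(S_i)$ are $\eta\sqrt v$-separated. We consider only
large $n$ of this kind. The numbers $\tr H_i^2$ and $D(S_i)$ lie in
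$[0,Bv]$. By the pigeonhole principle we can keep at least
$e^{a_0v}+1$ points on which each of these two numbers varies by at
most $1$.

Sudakov's inequality \cite[Section 3.3]{LT91} states that centered
jointly Gaussian variables $G_1,\ldots,G_J$ with
$\E(G_i-G_j)^2\ge r^2$, $i\ne j$, satisfy
$\E\max G_i\ge\kappa_0r\sqrt{\ln J}$, where $\kappa_0>0$ is an
absolute constant. Put $\kappa=\kappa_0\eta/(2\sqrt2)$ and fix
$\lambda>0$ so small that
$$
\lambda\le1/30,\qquad 28B\lambda\le\kappa^2,\qquad
a:=\kappa^2\lambda^2\le a_0 .
$$
Let $\cF_n$ consist of $J=\lceil e^{av}\rceil$ of the points kept.
With $i$ running over these points, put $X=\max_iX_{H_i}$ and
$h=\min_i\tr H_i^2$.

To bound $\E X$ from below, introduce the weak signals
$$
\tilde S_i=\lambda H_i(I-\lambda H_i)^{-1}\le2\lambda I,\qquad
H(\tilde S_i)=\lambda H_i .
$$
By \eqref{lip} they are $\lambda\eta\sqrt v$-separated. Apply
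Proposition 1 to them, with the uniform prior, $g=-\ln$, $m=2$,
$\eps=2\lambda$ and $\delta=24\lambda$. For the corresponding
likelihood ratios it gives
\begin{equation}\label{free}
\E\ln\tilde L\ge\E\ln\tilde L^*_{1+\delta}.
\end{equation}
The series in \eqref{mgf} shows that
$D(\tilde S_i)=\ln\E e^{\lambda X_{H_i}}\ge\lambda^2h/4$. Thus
$$
\E\ln\tilde L\le\lambda\,\E X-\lambda^2h/4 .
$$
Since $(1+24\lambda)(1-\lambda)^{-2}\le1+28\lambda$, we also have
$$
\frac{1+\delta}4\tr\tilde S_i^2\le
(1+28\lambda)\frac{\lambda^2(h+1)}4\le
\frac{\lambda^2h}4+\frac{av}4+1 .
$$
By Sudakov's inequality,
$\E\max_i\tr\tilde S_iW\ge\kappa_0\lambda\eta\sqrt a\,v=2\sqrt2\,av$.
Keeping the largest summand of $\tilde L^*_{1+\delta}$ and using
$\ln J\le av+1$, we get
$$
\E\ln\tilde L^*_{1+\delta}\ge
2av-(av+1)-\frac{\lambda^2h}4-\frac{av}4-1 .
$$
So \eqref{free} gives $\lambda\,\E X\ge3av/4-2\ge av/2$, and
$\E X\ge15av$.

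By the Gaussian Poincar\'e inequality
$\operatorname{Var}f(\bxi)\le\E|\nabla f(\bxi)|^2$ and Jensen's
inequality,
$$
\operatorname{Var}X\le\E\max_i|H_i\bxi|^2\le
4\ln\sum_i\E e^{|H_i\bxi|^2/4}\le4\ln J+2Bv=O(v).
$$
Hence $\PP(X\ge3av)\to1$. On that event the likelihood ratio of the
uniform prior on the original points of $\cF_n$ satisfies
$$
\ln L\ge X-\ln J-\max_iD(S_i)\ge av-\min_iD(S_i).
$$
From \eqref{low} and \eqref{stein} we conclude that
$$
\ln\beta(\alpha,\cF_n)\ge\sup_{S\in\cF_n}\ln\beta(\alpha,S)
+av-O(\sqrt v),
$$
so 3) fails.

If $D$ varies by $o(v)$ on $\cE_n$, then the last bound,
\eqref{stein} and the inequality
$\beta(\alpha,\cE_n)\ge\beta(\alpha,\cF_n)$ show that \eqref{red}
fails for $\cE_n$ itself. This proves the final statement.
$\quad\blacktriangle$

{\it Remark} 3. The lower bound for $\E X$ is a minoration of Sudakov
type for quadratic forms. Bounds of that kind are due to Talagrand
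\cite{Tal92}; here the one we need is deduced from Proposition 1.

{\bf 5. Examples}. In Examples 1--3 the assumptions of Theorem 1 are
in force. We denote by $\Phi$ the standard normal distribution
function and put $z_\alpha=\Phi^{-1}(1-\alpha)$ for $0<\alpha<1$.

1. Let $\cE$ be closed and convex, and let $S_0\ne0$ be its element
of least norm. Then $\tr SS_0\ge\|S_0\|^2$ on $\cE$, so the
Neyman--Pearson test for $S_0$ is minimax in problem \eqref{det}.
Thus \eqref{main} holds with
$$
\beta^*_\gamma(\alpha,\cE)=
\Phi\big(z_\alpha-\sqrt{\gamma/2}\,\|S_0\|\big).
$$
Within the accuracy of \eqref{main}, the same point $S_0$ replaces
$\cE$ at all levels.

2. Let the signal be stationary, with covariances
$r_j=(2\pi)^{-1}\int_{-\pi}^{\pi}f(x)\cos jx\,dx$, where $f$ belongs
to an arbitrary class of even spectral densities with $0\le f\le\eps$.
Then $S\le\eps I$ and
$$
\tr SS'=nr_0r_0'+2\sum_{j=1}^{n-1}(n-j)r_jr_j' .
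$$
So $\beta^*_\gamma$ in \eqref{main} is the minimax miss probability
for the deterministic vectors
$$
\sqrt\gamma\,\big(\sqrt{n/2}\,r_0,\ \sqrt{n-1}\,r_1,\
\sqrt{n-2}\,r_2,\ \ldots,\ r_{n-1}\big)
$$
in standard white noise. This holds for each $n$ and requires no
smoothness of $f$.

3. Let $S=\eps\mathbf u\mathbf u^T$, where $\mathbf u$ runs over any
set of unit vectors. Corollary 2 compares $N$ observations of this
spiked covariance model with the spiked Wigner model
$\eps\sqrt{N(1\pm\delta)}\,\mathbf u\mathbf u^T+\sqrt2\,W$. As
$\eps\to0$, a sharp detection threshold in either model carries over
to the other with the same constant, whatever the relation between
$N$ and $n$.

4. For fixed $p$ the order of $\delta$ in Theorem 1 cannot be
improved. Let $\cE=\{\eps I\}$ and $n\to\infty$. By \eqref{stein},
$$
-\frac1n\ln\beta(\alpha,\cE)\to
\frac12\Big[\ln(1+\eps)-\frac\eps{1+\eps}\Big]
=\frac{\eps^2}4\Big(1-\frac43\eps+O(\eps^2)\Big).
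$$
In problem \eqref{det} the limit is $\gamma\eps^2/4$. Hence
\eqref{main} forces $\delta\ge4\eps/3-O(\eps^2)$. We do not know
whether the joint rate $\sqrt\eps$ for $c-1$ and $\delta$ is optimal.

5. For strong signals \eqref{main} can fail for all constants. Fix
$s>1$ and $1/(1+s)<a<1/2$. Let $\cE$ consist of the diagonal matrices
with $k=\lfloor n^a\rfloor$ entries equal to $s$ and the others zero
(compare \cite{CJJ11}). The test $\max_iy_i^2>2\ln n$ has false alarm
probability tending to zero, and miss probability at most
$(1-n^{-1/(1+s)+o(1)})^k\to0$. On the other hand, for the uniform
prior and any fixed $\gamma$,
$$
\E(L^*_\gamma)^2\le\exp\{k^2e^{\gamma s^2/2}/n\}\to1,
$$
so that $\beta^*_\gamma(\alpha,\cE)\to1-\alpha$.

6. The condition $S\ge0$ is also needed. Test $\mathcal N(0,I)$
against $\mathcal N(0,I+S)$ with
$S=\eps\operatorname{diag}(\pm1,\ldots,\pm1)$, where $n\eps^4=8$ and
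$n\to\infty$. For every choice of signs the statistic
$\sum(y_i^4-6y_i^2+3)$ has mean $3n\eps^2$ and variance
$24n(1+o(1))$. By the central limit theorem, its miss probability at
level $\alpha$ tends to $\Phi(z_\alpha-\sqrt3)$. In problem
\eqref{det}, for independent uniform signs, $\ln L^*_\gamma$ tends in
law to $\mathcal N(-\gamma^2/2,\gamma^2)$. Hence
$\liminf\beta^*_\gamma(\alpha,\cE)\ge\Phi(z_\alpha-\gamma)$, and the
left inequality in \eqref{main} fails for $c$ near $1$ and small
$\delta$.

7. Take $v_n=n$ in Theorem 2. Let $\cE_n$ consist of all diagonal
matrices with monotone entries $B\ge s_1\ge\ldots\ge s_n\ge0$.
Rounding the entries down to multiples of $\eta$ shows that
$K(\cE_n,\eta\sqrt n)\le(n+1)^{B/\eta+1}$. So one test attains the
optimal exponent for all these signals, and every set of them can be
replaced by a single point in the sense of \eqref{red}.

Now let $n$ be even, and let $\cE_n$ consist of all diagonal matrices
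with $n/2$ entries equal to a fixed $s>0$ and the others zero. Here
$D$ is constant, and $K(\cE_n,\eta\sqrt n)$ grows exponentially for
small $\eta$. By Theorem 2 no point of $\cE_n$ can replace it.

If we keep only two of these matrices, $S_1$ and $S_2$, with disjoint
supports, then either one replaces the pair in the sense of
\eqref{red}. Yet
$$
\E\big[\ell_{S_2}(\bxi)/\ell_{S_1}(\bxi)\big]=
\big[(1+s)^2/(1+2s)\big]^{n/4}
$$
grows exponentially. So the condition quoted in Section 1 is not
necessary for a given set to have the exponent of one of its points.

\renewcommand{\refname}{\centerline{\normalfont\large REFERENCES}}
\end{document}
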